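# Differentially Private Online Federated Learning Against $k$ Colluding Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private online federated learning with correlated noise, the adversaries are clients, and each client is served a single model. The noise is nevertheless calibrated against an observer of all $R$ models. We determine, with the sharp leading constant, how much noise is needed when at most $k$ clients collude. Let $\Lambda=(\ln R)^2/\pi^2$, the asymptotically optimal normalized variance against a full observer. For smooth convex losses the optimum is $(1+o(1))\Lambda\Phi(k/\Lambda)$, with an explicit function $\Phi$. There is a phase transition at $k=\Lambda/4$: below it, perturbing each model independently is optimal, and above it, a tapered square-root correlation is optimal and strictly better. For linear losses the same law holds with $k/4$ in place of $k$. For smooth non-convex losses, one client is asymptotically as costly as all clients together.

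## I. INTRODUCTION

We study the online federated learning (OFL) protocol of Zhang, Zhu and Johansson [1]. A trusted server and trusted learners train a model over secure channels. Each arriving client receives the current model, contributes a data point and leaves. The threat is that clients use the models they receive to learn about other clients.

To meet this threat, [1] adds temporally correlated Gaussian noise obtained by matrix factorization [2], [3], which makes the entire sequence of $R$ models differentially private (DP). The cost of this guarantee is well understood. The best factorization has normalized variance $(\ln R/\pi+O(1))^2$ per model [4]–[6], and tight lower bounds are now known for other error measures and privacy regimes [7], [8]. All these results concern an observer of every release.

No client in the protocol is such an observer, and a coalition of $k$ clients sees at most $k$ models. *How much noise is needed against $k$ clients, and how should it be correlated?*

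Privacy against a partial view has precedents in marginal DP [9] and private prediction [10]. For noisy gradient descent with independent noise, hiding iterates amplifies privacy under convexity [11], [12], and need not do so without it [13], [14]. Our question has two further difficulties. The noise covariance must be optimized against every choice of $k$ rounds. Moreover, gradients are evaluated at the hidden noisy models, so the hidden noise feeds back into the visible ones.

**Contribution.** Put $\ell=\ln R$, $\Lambda=\ell^2/\pi^2$, and

$$
\psi(q)=\frac{2q}{1-q}+2\ln(1-q),\qquad 
\Phi(\theta)=\inf_{0<q<1}q^2\Big(\theta+\frac1{\psi(q)}\Big). \tag{1}
$$

Over all noise covariances, we prove that the smallest normalized variance is asymptotically as follows.

| Losses | Optimal variance against $k$ clients |
|---|---|
| linear ($k\to\infty$) | $\Lambda\,\Phi(k/(4\Lambda))$ |
| smooth convex | $\Lambda\,\Phi(k/\Lambda)$ |
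| smooth non-convex (one local step) | $\Lambda$, already for $k=1$ |

Here $\Phi(\theta)=\theta$ exactly when $\theta\le1/4$, and $\Phi(\theta)\to1$ as $\theta\to\infty$. The upper bounds allow the coalition to choose its rounds and all the data adaptively. The lower bounds use no adaptivity. The main tools are an amplification-by-iteration argument for noise with long memory and a stratified sampling attack.

**Notation.** We write $[R]=\{1,\dots,R\}$, $\|\cdot\|$ for the Euclidean norm, $*$ for convolution on $\mathbb Z$, and $\hat w(\omega)=\sum_tw_te^{\mathrm i\omega t}$. Sequences are extended by zero. The Rényi divergence of order $\alpha$ is $D_\alpha$. Asymptotic notation refers to $R\to\infty$.

## II. PROBLEM FORMULATION

**Online federated learning:** In round $r\in[R]$, each of $n$ learners serves $x^{r-1}\in\mathbb R^d$ to $\tau$ new clients. Starting from $x^{r-1}$, it takes one gradient step of size $\eta$ on each client's loss. Let $\bar z_r(x)$ be the average of the resulting local models when the starting point is $x$. With server step $\eta_g$, put $\Psi_r(x)=(1-\eta_g)x+\eta_g\bar z_r(x)$ and $\tilde\eta=\eta\eta_g\tau$. Algorithm 1 of [1] is

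$$
x^r=\Psi_r(x^{r-1})+Z_r-Z_{r-1},\qquad Z_0=0, \tag{2}
$$

where $Z_r$ is row $r$ of $-\tilde\eta\mathbf B\boldsymbol\xi$, with $\mathbf B\in\mathbb R^{R\times R}$ and $\boldsymbol\xi\sim\mathcal N(0,V^2)^{R\times d}$. Choosing $(\mathbf B,V)$ amounts to choosing an arbitrary temporal covariance.

**Privacy threat model:** We restrict the view in the adaptive game of [15]. Set $r_0=0$. After seeing $x^{r_j}$, a *$k$-coalition* either stops, or chooses $r_{j+1}>r_j$ and all losses of rounds $r_j+1,\dots,r_{j+1}$. It sees at most $k$ models besides the public $x^0$. Once during the game, in a round $s$ of its choice, it names two candidate losses for one client. A secret bit decides which is used. Let $P_0,P_1$ be the two resulting laws of its view.

**Definition II.1.** The algorithm is *$(k,\rho)$-private* if $D_\alpha(P_0\|P_1)\le\alpha\rho$ for all $\alpha>1$ and all $k$-coalitions.

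This is $\rho$-zCDP of the view, and it implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [16]. The case $k=R$ is adaptive continual release.

Let $B_g$ bound the gradient norms and put $\Delta=2\eta\eta_gB_g/n$. We measure the noise by the objective of [1], normalized as

$$
N=\frac{2\rho}{\Delta^2}\cdot\frac1{Rd}\sum_{r=1}^R\mathbb E\|Z_r\|^2
=\frac{2\rho}{\Delta^2}\cdot\frac{\tilde\eta^2V^2\|\mathbf B\|_F^2}{R}.
$$

For a class $\mathcal F$ of losses, $N_{\mathcal F}(k,R)$ is the infimum of $N$ over all $(\mathbf B,V)$ that are $(k,\rho)$-private on $\mathcal F$.

## III. ALGORITHM

### A. Proposed algorithm

We keep the update (2) and change only the noise. Given a kernel $b=(b_t)_{t\ge0}$ and numbers $M>0$ and $v_0\ge0$, set $\sigma^2=M\Delta^2/(2\rho)$ and

$$
Z_r=\zeta+\sum_{t\ge0}b_t\,\xi_{r-t},\qquad r\in[R]. \tag{3}
$$

The vectors $\xi_i\sim\mathcal N(0,\sigma^2I_d)$, $i\in\mathbb Z$, and the offset $\zeta\sim\mathcal N(0,v_0\sigma^2I_d)$ are independent. A square root of the resulting $R\times R$ covariance matrix gives $\tilde\eta V\mathbf B$. Every round has the same variance, and

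$$
N=M(\|b\|^2+v_0). \tag{4}
$$

### B. Matrix factorization

The *white* kernel is $b=(1,0,0,\dots)$. With $v_0=0$ it gives $\mathbf B=\mathbf I$, the anticorrelated noise injection of [17], [18].

The *square-root* kernel [4], [5] is $p_t=4^{-t}\binom{2t}t$, truncated to $t<R$. We use the standard facts

$$
(p*p)_t=1,\qquad p_t\le(t+1)^{-1/2},\qquad p_t^2\sim\frac1{\pi t},\qquad 
p_t=\int_0^1\frac{\lambda^t\,d\lambda}{\pi\sqrt{\lambda(1-\lambda)}}.
$$

Our *tapered* kernel lies between these two. Fix $q\in(0,1)$ and define the continuous increasing function $g:[0,1]\to[0,q]$ by $\psi(g(u))=u\psi(q)$. Equivalently, $g(0)=0$ and

$$
du=\frac{2g\,dg}{\psi(q)(1-g)^2}. \tag{5}
$$

Set

$$
b_t=p_t\beta_t,\qquad 
\beta_t=(1-q)e^{-t/(R\ell)}+\int_0^1e^{-tR^{-u}}\,dg(u). \tag{6}
$$

At lag $R^u$, this multiplies the square-root kernel by approximately $1-g(u)$.

## IV. ANALYSIS

**Assumption IV.1.** Every loss has an $L$-Lipschitz gradient of norm at most $B_g$. The steps satisfy $0<\eta L\le2$ and $0<\eta_g\le1$.

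The classes lin, cvx and ncv consist of the linear losses, the convex losses and all losses satisfying this assumption. For ncv we take $\tau=1$, because non-convex local steps can enlarge the sensitivity itself. Quasi-strong convexity plays no role in the privacy calibration of [1], and we do not assume it. The proofs are in the Appendix.

### A. Utility

A standard perturbed iterate argument, as in [3, Prop. 4.1], shows how $N$ enters the regret. Let $f^r$ be the average loss of round $r$, and let $\mathrm{Regret}_s=\tau\sum_{r}(f^r(x^{r-1})-f^r(x^\star))$.

**Lemma IV.2.** *Suppose the losses are convex, $\eta_g=1$ and $\|x^0-x^\star\|\le D_0$. Then*

$$
\frac{\mathbb E\,\mathrm{Regret}_s}{R\tau}\le\frac{D_0^2}{2\tilde\eta R}+\frac{\tilde\eta B_g^2}{2}\Big(3+\frac{\sqrt{8dN/\rho}}{n\tau}\Big).
$$

### B. Privacy

**Theorem IV.3.** *The noise (3) is $(k,\rho)$-private in each of the following cases.*

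| | Class | Kernel | $v_0$ | $M$ |
|---|---|---|---|---|
| (a) | cvx | white | $0$ | $k$ |
| (b) | cvx | tapered | $0$ | $(1+o(1))\big(\ell/\pi+k\pi\psi(q)/\ell\big)$ |
| (c) | lin | white | $k^{-1/2}$ | $(k+\sqrt k)/4$ |
| (d) | lin, $k=O(\ell^2)$ | tapered | $1$ | $(1+o(1))\big(\ell/\pi+k\pi\psi(q)/(4\ell)\big)$ |
| (e) | any of the three | square-root | $0$ | $\sum_{t<R}p_t^2$ |

*The tapered kernel satisfies $\|b\|^2=(1+o(1))\,\ell q^2/(\pi\psi(q))$. The $o(1)$ terms do not depend on $d,n,\tau,\eta,\eta_g,L,B_g$ or $\rho$.*

Case (e) is the known full-view calibration [3]–[5].

### C. Utility-privacy

These calibrations are asymptotically optimal among all covariances.

**Theorem IV.4.** *Fix $d,n,\tau,\eta,\eta_g,L,B_g,\rho$, and let $k=k(R)\in[R]$ be arbitrary. Then*

$$
N_{\rm cvx}(k,R)=(1+o(1))\,\Lambda\,\Phi(k/\Lambda),\qquad N_{\rm ncv}(k,R)=(1+o(1))\,\Lambda .
$$

*If $k\to\infty$, then*

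$$
N_{\rm lin}(k,R)=(1+o(1))\,\Lambda\,\Phi\big(k/(4\Lambda)\big).
$$

*Moreover, $\Phi(\theta)=\theta$ for $\theta\le1/4$, $\Phi(\theta)<\min\{\theta,1\}$ for $\theta>1/4$, and $\Phi(\theta)\to1$ as $\theta\to\infty$.*

The theorem has several consequences.

- For convex losses, $\mathbf B=\mathbf I$ is asymptotically optimal up to $k=(\ln R)^2/(4\pi^2)$. Its cost $N=k$ does not depend on the horizon. For fixed $k$, Lemma IV.2 with $\tilde\eta\asymp R^{-1/2}$ then gives regret $O(\tau\sqrt R)$ with no logarithmic factor.
- When $k/\Lambda\to\theta\in(1/4,\infty)$, tapering beats both $\mathbf B=\mathbf I$ and every full-view calibration by a constant factor. For example, $\Phi(1/2)\approx0.45$, $\Phi(1)\approx0.66$ and $\Phi(4)\approx0.90$.
- Convex feedback through the hidden models is worth exactly a factor of four in coalition size. Non-convex feedback removes the whole benefit of hiding them.
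- A coalition of size $k\gg(\ln R)^2$ is already as costly as a full observer.

For linear losses, (2) releases noisy prefix sums. In that case the dependence on $k$ is not special to Gaussian or additive noise.

**Corollary IV.5.** *Fix $\rho$ and let $k\to\infty$. Suppose a mechanism estimates all prefix sums of $R$ bits, and every fixed set of $k$ outputs is $\rho$-zCDP. Then its worst-case mean squared error is at least*

$$
(1-o(1))\,\frac{\Lambda\,\Phi(k/(4\Lambda))}{e^{2\rho}-1}.
$$

The noise (3) attains the same expression with $2\rho$ in the denominator. The gap is therefore a factor $1+O(\rho)$ for small $\rho$.

**Remark IV.6.** We compare with the two closest lines of work.

The results of [4]–[6] give the case $k=R$ of Theorem IV.4, with more precise lower-order terms, and [5] proves a lower bound of order $(\ln R)^2$ for general mechanisms. What is new here is the dependence on $k$ and on the loss class.

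Amplification by iteration [11], [12] gradually absorbs the difference between two trajectories into independent noise. We borrow this idea. With correlated noise, an absorbed difference returns later, when the noise is cancelled, and Appendix C controls this effect. The constructions in [13], [14] show that hiding iterates can be useless for DP-SGD on non-convex losses. Our non-convex bound shows that no choice of covariance recovers a leading-order benefit, even in dimension one.

Two limits of scope should be noted. The guarantee for $k<R$ does not cover publication of all models. Also, the cvx and ncv lower bounds are stated for fixed step sizes, whereas the upper bounds and the lin lower bound allow steps that depend on $R$.

## V. CONCLUSIONS

The noise needed in OFL depends on how many models the adversary sees and on how the losses carry information between rounds. We determined this dependence to leading order for linear, convex and non-convex losses. Lower-order terms, which matter at moderate horizons, remain open. So does the sharp constant for curved losses with polynomially small steps.

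## REFERENCES

[1] J. Zhang, L. Zhu, M. Johansson, "Differentially private online federated learning with correlated noise," arXiv:2403.16542.

[2] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu, "Practical and private (deep) learning without sampling or shuffling," ICML, 2021.

[3] S. Denisov, B. McMahan, K. Rush, A. Smith, A. Thakurta, "Improved differential privacy for SGD via optimal private linear operators on adaptive streams," NeurIPS, 2022.

[4] H. Fichtenberger, M. Henzinger, J. Upadhyay, "Constant matters: Fine-grained error bound on differentially private continual observation," ICML, 2023.

[5] M. Henzinger, J. Upadhyay, S. Upadhyay, "Almost tight error bounds on differentially private continual counting," arXiv:2211.05006.

[6] M. Henzinger, N. Kalinin, J. Upadhyay, "Normalized square root: Sharper matrix factorization bounds for differentially private continual counting," arXiv:2509.14334.

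[7] K. Bairaktari, M. E. Dahl, K. G. Larsen, "The binary tree mechanism is optimal for differentially private continual counting," arXiv:2607.00876.

[8] C. Harrison, E. Leeman, "Tight lower bounds for differentially private continual counting," arXiv:2609.17650.

[9] S. Kannan, J. Morgenstern, R. Rogers, A. Roth, "Private Pareto optimal exchange," arXiv:1407.2641.

[10] C. Dwork, V. Feldman, "Privacy-preserving prediction," COLT, 2018.

[11] V. Feldman, I. Mironov, K. Talwar, A. Thakurta, "Privacy amplification by iteration," FOCS, 2018.

[12] J. Altschuler, K. Talwar, "Privacy of noisy stochastic gradient descent: More iterations without more privacy loss," NeurIPS, 2022.

[13] M. S. M. S. Annamalai, "It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss," AISec, 2024.

[14] T. Cebere, A. Bellet, N. Papernot, "Tighter privacy auditing of DP-SGD in the hidden state threat model," ICLR, 2025.

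[15] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith, "The price of differential privacy under continual observation," arXiv:2112.00828.

[16] M. Bun, T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[17] A. Orvieto, H. Kersting, F. Proske, F. Bach, A. Lucchi, "Anticorrelated noise injection for improved generalization," arXiv:2202.02831.

[18] A. Koloskova, R. McKenna, Z. Charles, K. Rush, B. McMahan, "Gradient descent with linearly correlated noise: Theory and applications to differential privacy," arXiv:2302.01463.

[19] T. Kaluza, "Über die Koeffizienten reziproker Potenzreihen," Math. Z., vol. 28, 1928.

## APPENDIX

### A. Proof of Lemma IV.2

The virtual iterate $\tilde x^r=x^r-Z_r$ satisfies $\tilde x^r=\tilde x^{r-1}-\tilde\eta G_r$, where $G_r$ is the average local gradient and $\|G_r\|\le B_g$. If a loss $f$ is differentiated at the local point $z$, convexity and the gradient bound give

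$$
f(x^{r-1})-f(x^\star)\le\langle\nabla f(z),x^{r-1}-x^\star\rangle+2B_g\|z-x^{r-1}\|.
$$

The average of $\|z-x^{r-1}\|$ over a round is at most $\tilde\eta B_g/2$. Hence

$$
f^r(x^{r-1})-f^r(x^\star)\le\langle G_r,\tilde x^{r-1}-x^\star\rangle+\tilde\eta B_g^2+B_g\|Z_{r-1}\|.
$$

By telescoping $\|\tilde x^r-x^\star\|^2$, the inner products sum to at most $D_0^2/(2\tilde\eta)+R\tilde\eta B_g^2/2$. Finally, $\sum_r\mathbb E\|Z_{r-1}\|\le R\Delta\sqrt{dN/(2\rho)}$ and $\Delta=2\tilde\eta B_g/(n\tau)$. ∎

### B. Preliminaries

A gradient step on a convex loss is nonexpansive when $\eta L\le2$. Hence $\Psi_r$ is nonexpansive on cvx, and replacing one loss changes $\Psi_r(x)$ by at most $\Delta$. The latter bound also holds on ncv, since there $\tau=1$. From now on we rescale so that $\Delta=1$.

**Predictable shifts.** Suppose finitely many vectors are independent $\mathcal N(0,\sigma^2I)$ under $Q$. Suppose that under $P$ they are conditionally $\mathcal N(y_i,\sigma^2I)$ given the past, with $\sum_i\|y_i\|^2\le M$ always. Then

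$$
D_\alpha(P\|Q)\le\alpha M/(2\sigma^2). \tag{7}
$$

Indeed, $(dP/dQ)^\alpha$ equals the likelihood ratio for the means $\alpha y_i$, multiplied by $\exp(\alpha(\alpha-1)\sum_i\|y_i\|^2/(2\sigma^2))$.

**Truncation.** The next lemma combines a sign property due to Kaluza [19] with the usual contraction property of Dirichlet forms. We include a proof.

**Lemma A.1.** *For the white and tapered kernels, convolution with $b$ has a bounded causal inverse $\mathsf D$ on square-summable sequences on $\mathbb Z$. Moreover:*

1. *If $\mathsf Dh\ge0$, then $\mathsf D\min\{h,1\}\ge0$.*
2. *If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then $\|\mathsf D(\varphi\circ h)\|\le\|\mathsf Dh\|$.*

*Proof.* The white case is immediate. In the tapered case, $p$ and $\beta$ are moment sequences of random variables in $[0,1]$. Multiplying independent copies gives $b_t=\mathbb E\lambda^t$ with $\lambda\in[0,1]$. So $b_0=1$, and $b$ is positive and nonincreasing. It is summable by (6).

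On $L^2$ of the law of $\lambda$, let $T$ be multiplication by $\lambda$. Let $e$ be the constant function $1$, and let $\Pi$ project onto $e^\perp$. Put $y_j=T(\Pi T)^{j-1}e$ and $\kappa_j=\langle e,y_j\rangle$. Since $Ty_j=\kappa_jTe+y_{j+1}$, iteration gives

$$
b_t=\sum_{j=1}^t\kappa_jb_{t-j},\qquad t\ge1. \tag{8}
$$

For $j\ge2$ we have $\kappa_j=\langle\Pi Te,(\Pi T\Pi)^{j-2}\Pi Te\rangle$. This is nonnegative and nonincreasing, because $0\preceq\Pi T\Pi\preceq I$. Also $\kappa_2=\operatorname{Var}\lambda\le\mathbb E\lambda=\kappa_1$. Since $b_{t-j}\ge b_t>0$, (8) gives $\sum_j\kappa_j\le1$. Equation (8) also shows that the inverse is $\mathsf Dh=h-\kappa*h$.

Claim 1 follows because $\kappa*\min\{h,1\}$ is at most $\kappa*h\le h$ and at most $1$. For claim 2, expanding the square gives

$$
\|\mathsf Dh\|^2=\Big(1-\sum_j\kappa_j\Big)^2\|h\|^2+\sum_{m\ge1}\Big(\kappa_m-\sum_j\kappa_j\kappa_{j+m}\Big)\sum_t(h_t-h_{t-m})^2,
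$$

and every coefficient is nonnegative. ∎

**Estimates for the tapered kernel.** For $0\le t<R$, define

$$
u_t=\frac{\ln(t+1)}\ell,\quad g_t=g(u_t),\quad m_t=\Big\lfloor\frac t{\ell^4}\Big\rfloor,\quad v(t)=\sum_{j<m_t}b_j^2,\quad \mu=\frac{\pi\psi(q)}\ell .
$$

Let $W_t=(t-m_t,t]\cap\mathbb Z$, a possibly empty window. We claim that, uniformly in $t$,

$$
\mu v(t)=g_t^2+o(1),\qquad \sum_{i=0}^{t-m_t}b_{t-i}p_i\ge1-g_t-o(1). \tag{9}
$$

For fixed $\gamma>0$, the function $e^{-tR^{-u}}$ tends uniformly to $0$ on $u\le u_t-\gamma$ and to $1$ on $u\ge u_t+\gamma$. Since $g$ is uniformly continuous, $\beta_t=1-g_t+o(1)$. A Riemann sum and (5) now give

$$
\sum_{j\le t}b_j^2=\frac\ell\pi\Big(\int_0^{u_t}(1-g)^2du+o(1)\Big)=\frac{g_t^2+o(1)}\mu .
$$

The terms with $m_t\le j\le t$ contribute $O(\ln\ell)$, which proves the first claim. The terms with $j\ge R$ also contribute $O(\ln\ell)$, since $\beta_j\le e^{-j/(R\ell)}$. This proves the formula for $\|b\|^2$ in Theorem IV.3.

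Finally, the sum in (9) is at least $\beta_t\big(1-\sum_{j<m_t}p_jp_{t-j}\big)\ge\beta_t(1-3\ell^{-2})$. This proves the second claim.

### C. Convex case: proof of Theorem IV.3(a), (b), (e)

Index rounds by the lag $t=r-s$ from the challenge. Let $S$ be the set of nonnegative observed lags.

**Step 1: a scalar schedule.** We construct $c\ge0$, supported on $[0,R)$, such that

$$
b*c\ge1\text{ on }S,\qquad\|c\|^2\le M. \tag{10}
$$

Each $c_i$ will depend only on the first observed lag that is at least $i$. The coalition chooses that lag before round $s+i$.

For the white kernel, take $c=\mathbf 1_S$. For the tapered kernel, fix a small $\gamma>0$, put $\mu_t=\mu/(g_t+\gamma)$, and set

$$
(1-2\gamma)c_i=\max\Big\{p_i,\ \max_{t\in S:\,i\in W_t}\mu_tb_{t-i}\Big\}.
$$

The sequences $\mu_t$ and $b_t$ are nonincreasing, and $t-m_t$ is nondecreasing. So the inner maximum, when present, is attained at the first observed lag $t\ge i$.

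For $t\in S$, use the term $\mu_tb_{t-i}$ on $W_t$ and the term $p_i$ before $W_t$. By (9), for large $R$,

$$
(1-2\gamma)(b*c)_t\ge\frac{g_t^2}{g_t+\gamma}+1-g_t-o(1)\ge1-2\gamma .
$$

Furthermore,

$$
(1-2\gamma)^2\|c\|^2\le\sum_{i<R}p_i^2+\sum_{t\in S}\mu_t^2v(t)\le(1+o(1))(\ell/\pi+k\mu).
$$

Letting $\gamma\to0$ sufficiently slowly proves (10).

Now put $h=\min\{b*c,1\}$ and $\bar c=\mathsf Dh$. Lemma A.1 gives $\bar c\ge0$ and $\|\bar c\|^2\le M$. Also, $h=b*\bar c$ vanishes at negative lags and equals $1$ on $S$. By causality, $\bar c_t$ is known before round $s+t$.

**Step 2: coupling.** Run the algorithm with secret bit $0$ and noise $\xi$, obtaining $x$. Run it with bit $1$ and noise $\xi'$, obtaining $x'$. Here $\xi'_i=\xi_i$ for $i<s$ and $\xi'_{s+t}=\xi_{s+t}+y_t$, with $y_t$ chosen below.

As long as the two views agree, the coalition makes the same choices in both runs. By (2), the difference $\delta_t=x^{s+t}-x'^{s+t}$ is then $e_t-y_t$, where

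$$
e_t=\big[\Psi_{s+t}(x^{s+t-1})-\Psi'_{s+t}(x'^{s+t-1})\big]+\sum_{0\le i<t}(b_{t-1-i}-b_{t-i})\,y_i .
$$

The sum is the part of the earlier shifts that returns through noise cancellation. Let $y_t$ be the projection of $e_t$ onto the ball of radius $\bar c_t$ about the origin.

We show by induction that $\|\delta_t\|\le1-h_t$. The bracket has norm at most $1-h_{t-1}$, by sensitivity if $t=0$ and by nonexpansiveness if $t>0$. Since $b$ is nonincreasing and $\|y_i\|\le\bar c_i$,

$$
\|e_t\|\le1-h_{t-1}+\sum_{i<t}(b_{t-1-i}-b_{t-i})\bar c_i=1-h_t+\bar c_t .
$$

Therefore $\|\delta_t\|=(\|e_t\|-\bar c_t)_+\le1-h_t$. In particular $\delta_t=0$ on $S$, so the views agree throughout. We set the shifts to zero after the last observation.

Each $y_t$ is a function of $(\xi_i)_{i<s+t}$. By successive inversion, it is also a function of $(\xi'_i)_{i<s+t}$. Since $\sum_t\|y_t\|^2\le M$, (7) bounds the divergence of the law of $\xi'$ from that of $\xi$ by $\alpha\rho$. The bit-$1$ run maps these two laws to $P_0$ and $P_1$. Data processing proves (a) and (b).

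For (e), take $y_t=p_te_0$. Then $(b*y)_t=e_0$ for $0\le t<R$, so the two trajectories coincide. This uses only the sensitivity bound. ∎

### D. Linear case: proof of Theorem IV.3(c), (d)

Now $S\subset[-R,R)$ contains all observed lags. Split it as $S^+=S\cap[0,\infty)$ and $S^-=S\setminus S^+$.

After subtracting known quantities, the coalition observes $Z_r$ under one bit and $Z_r+e\,\mathbf 1_{r\ge s}$ under the other, where $\|e\|\le1$. Let $\sigma^2\Gamma_S$ be the temporal covariance on $S$. Whiten the observations in the order in which they are made. Under the first bit they become independent Gaussians. Under the second they have predictable means, of total squared norm at most

$$
\mathbf 1_{S^+}^\top\Gamma_S^{-1}\mathbf 1_{S^+}
=\min\big\{\|c\|^2+z^2/v_0:\ b*c+z=\mathbf 1_{S^+}\text{ on }S\big\}.
$$

By (7), it suffices to bound this by $M$ for every fixed $S$. Take $z=1/2$, so that we need $b*c=\pm1/2$ on $S^\pm$. For the white kernel this costs $\|c\|^2\le k/4$, which proves (c).

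For (d), it is enough to have $\pm(b*c)\ge1/2$ on $S^\pm$, because Lemma A.1 lets us clip $b*c$ to $[-1/2,1/2]$. Let $w$ minimize

$$
Q(w)=\sum_{i\in\mathbb Z}\Big(\sum_{t\in S}w_tb_{t-i}\Big)^2
\quad\text{subject to }\pm w_t\ge0\text{ on }S^\pm,\quad\|w\|_1=1 .
$$

By the optimality condition for the minimum-norm point of a convex hull, $c_i=\sum_tw_tb_{t-i}/(2Q(w))$ satisfies the required inequalities. Its squared norm is $1/(4Q(w))$, so we bound $Q(w)$ from below.

For $t<0$, give $g_t$, $m_t$ and $v(t)$ their values at $-1-t$, and keep $W_t=(t-m_t,t]\cap\mathbb Z$. Put

$$
F_i^\pm=\sum_{t\in S^\pm}|w_t|b_{t-i},\qquad E_\pm=\sum_{t\in S^\pm}w_t^2v(t),\qquad J_\pm=\sum_{t\in S^\pm}|w_t|(1-g_t).
$$

Then $Q(w)=\|F^+-F^-\|^2$.

On $i\ge0$ we have $F^-_i=0$. Split $F_i^+$ into the terms with $i\in W_t$ and the rest. All terms are nonnegative. The first part has squared norm at least $E_+$. By (9), the second has inner product at least $J_+-o(1)$ with $(p_i)_{0\le i<R}$. So these indices contribute at least $E_++\pi J_+^2/\ell-o(1/\ell)$.

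On $U=\bigcup_{t\in S^-}W_t\subset(-\infty,0)$, we have $\|F^-\mathbf 1_U\|^2\ge E_-$. Also $F_i^+\le|i|^{-1/2}$ there, so $\|F^+\mathbf 1_U\|^2\le k\ell^{-4}=o(1/\ell)$. Use $(x-y)^2\ge(1-\gamma)x^2-y^2/\gamma$ with fixed $\gamma\in(0,1)$, and write $E=E_++E_-$. We obtain

$$
Q(w)\ge(1-\gamma)\big(\pi J_+^2/\ell+E\big)-o(1/\ell).
$$

The form $Q$ has a symmetric Toeplitz matrix, so it is invariant under $w_t\mapsto-w_{-1-t}$. The same bound therefore holds with $J=\max\{J_+,J_-\}$ in place of $J_+$.

Finally, $1=J_++J_-+\sum_t|w_t|g_t$. By (9) and two applications of Cauchy–Schwarz,

$$
\frac12-o(1)\le J+\frac12\sqrt{k\mu E}\le\Big(\frac\ell\pi+\frac{k\mu}4\Big)^{1/2}\Big(\frac{\pi J^2}\ell+E\Big)^{1/2}.
$$

Since $k\mu=O(\ell)$ and $\gamma$ is arbitrary, $1/(4Q(w))\le(1+o(1))(\ell/\pi+k\mu/4)$. The offset adds only $1/4$, which proves (d). ∎

### E. Proof of Theorem IV.4: properties of $\Phi$ and upper bounds

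The expansion $\psi(q)=\sum_{m\ge2}2(1-1/m)q^m$ gives $q^2/\psi(q)\ge(1-q)/2\ge(1-q^2)/4$. Hence $\Phi(\theta)\ge\theta$ for $\theta\le1/4$. The objective in (1) equals

$$
\theta-(2\theta-\tfrac12)(1-q)+o(1-q)\ \text{ as }q\to1,\qquad 1-\tfrac43q+O(q^2)\ \text{ as }q\to0 .
$$

This proves the stated equality and strict inequalities. As $\theta\to\infty$, near-minimizers $q$ must tend to $0$, so $\Phi(\theta)\to1$. Being concave, $\Phi$ is continuous on $(0,\infty)$.

Put $K=k/4$, $k$ and $\infty$ for lin, cvx and ncv, respectively. By passing to subsequences, we may assume here and below that $K/\Lambda\to\theta\in[0,\infty]$. Apply (4) and Theorem IV.3.

- If $\theta=0$, case (a) or (c) gives $N=(1+o(1))K$.
- If $\theta=\infty$, case (e) gives $N=(1+o(1))\Lambda$.
- Otherwise, case (b) or (d) gives $N/\Lambda\to q^2(\theta+1/\psi(q))$ for each fixed $q$. Take the infimum over $q$.

### F. Proof of Theorem IV.4: lower bounds

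We use only the first coordinate and translate so that $x^0=0$. Let $Z$ be any centered Gaussian noise that is $(k,\rho)$-private. Put $\bar v=R^{-1}\sum_r\mathbb EZ_r^2=N/(2\rho)$. We may assume $\bar v=O(\ell^2)$, since otherwise there is nothing to prove.

**Step 1: sampling the observed rounds.** Fix a $C^1$ probability density $a$ supported in $[\gamma,1-\gamma]$ for some $\gamma>0$. Fix also a positive continuous probability density $\nu$ on $(0,1)$. Let $\bar w$ be the law of $\lceil R^U\rceil$ with $U\sim a$.

The density of $R^U$ is $a(\ln x/\ell)/(\ell x)$. Hence $\max_t\bar w_t$, $\|\bar w\|^2$ and $\sum_t|\bar w_{t+1}-\bar w_t|$ are all $O(R^{-\gamma})$.

Write $\omega=R^{-y}\in(0,\pi]$. Uniformly in $\omega$,

$$
2\,|\operatorname{Im}\hat{\bar w}(\omega)|\le\frac\pi\ell\,\big(a(y)+o(1)\big). \tag{11}
$$

For $\omega>\ell^{-2}$, summation by parts bounds the left side by $O(\ell^2R^{-\gamma})$. For $\omega\le\ell^{-2}$, removing the ceiling costs $O(\ell^{-2})$, and

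$$
\ell\int a(u)\sin(R^{u-y})\,du=-\int a'(u)\operatorname{Si}(R^{u-y})\,du=\frac\pi2a(y)+O(1/\ell).
$$

Here the sine integral satisfies $|\operatorname{Si}(x)-\frac\pi2\mathbf 1_{x>1}|\le2\min\{x,1/x\}$. This proves (11).

Next, split $(0,1)$ into $m$ intervals $I_j$ of $\nu$-measure $1/m$, and put $a_j=\int_{I_j}a$. Whenever $a_j>0$, independently draw $U_j$ from $a$ conditioned on $I_j$, and place mass $a_j$ at $\lceil R^{U_j}\rceil$. The resulting probability vector $w^{(m)}$ has at most $m$ atoms and mean $\bar w$.

Cauchy–Schwarz gives $a_j^2\le m^{-1}\int_{I_j}a^2/\nu$. Thus $\operatorname{Var}\hat w^{(m)}(\omega)\le m^{-1}\int_0^1a^2/\nu$. More precisely, uniformly in $\omega$,

$$
\operatorname{Var}\hat w^{(m)}(\omega)\le\frac1m\Big(\int_{u\ge y}\frac{a^2}\nu+o(1)+O(1/m)\Big). \tag{12}
$$

Indeed, on intervals to the left of $y-\ell^{-1/2}$, the phase $\omega\lceil R^{U_j}\rceil$ is at most $2e^{-\sqrt\ell}$. These intervals contribute $o(1/m)$. At most one interval straddles that point, and it has $a_j^2=O(m^{-2})$. Each remaining interval contributes at most $a_j^2$.

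**Step 2: a statistic with little noise.** Choose independent probability vectors $w^+$ and $w^-$ as follows.

- For lin, both are copies of $w^{(\lfloor k/2\rfloor)}$.
- For cvx, $w^+=w^{(k)}$ and $w^-=\bar w$.
- For ncv, $w^+=w^-=\bar w$.

Define

$$
X_s=\sum_tw_t^+Z_{s+t}-\sum_tw_t^-Z_{s-t},\qquad
H=\sup_y\Big\{\frac{a(y)^2}\Lambda+\frac1K\int_{u\ge y}\frac{a^2}\nu\Big\}.
$$

Note that $H\ge\max\{1/\Lambda,1/K\}$. By (11) and (12),

$$
\mathbb E|\hat w^+(\omega)-\hat w^-(-\omega)|^2\le(1+o(1))H .
$$

When $K$ stays bounded, use instead the cruder variance bound and $1/\Lambda=o(1/K)$. Parseval's identity now gives

$$
\sum_s\mathbb EX_s^2\le(1+o(1))HR\bar v. \tag{13}
$$

Let $t_*=\lceil R^{1-\gamma}\rceil+1$. We consider the $(1-o(1))R$ challenge rounds with $t_*<s<R-t_*$. The two candidate losses are $\mp B_gx$, and all other losses of round $s$ are zero. Thus $\Psi_s(x)=x\pm1/2$.

**Step 3: the coalition obtains the statistic.** For lin, let all other losses vanish. Then $x^r=Z_r\pm\frac12\mathbf 1_{r\ge s}$, and $k$ observations determine $X_s\pm1/2$.

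For the other classes, the losses compute the averages against $\bar w$ inside the hidden models. Put $\chi=0$ for cvx and $\chi=1$ for ncv, and define

$$
A_r=\ell^{-2}+\sum_{j<r}(\bar w_{s-j}-\chi\bar w_{j-s}),\qquad \alpha_r=1-\frac{A_{r-1}}{A_r}.
$$

Then $A_r\ge\ell^{-2}$, $A_s=1+\ell^{-2}$, $\alpha_s=0$ and $|\alpha_r|\le\ell^2\bar w_{|r-1-s|}$. For cvx, $\alpha_r\ge0$.

Suppose first that $\Psi_r(x)=(1-\alpha_r)x$ for $r\ne s$. Multiplying (2) by $A_r$ and summing gives

$$
A_rx^r=A_rZ_r-\sum_{j<r}(\bar w_{s-j}-\chi\bar w_{j-s})Z_j\pm\frac{A_s}2\mathbf 1_{r\ge s}. \tag{14}
$$

For cvx, $k$ observations therefore determine

$$
A_s\sum_tw_t^+x^{s+t}=X_s+\ell^{-2}\sum_tw_t^+Z_{s+t}\pm A_s/2 .
$$

For ncv, a single observation determines

$$
\ell^{-2}x^{s+t_*}=X_s+\ell^{-2}Z_{s+t_*}\pm A_s/2 .
$$

In both cases the extra term changes the transfer function by at most $\ell^{-2}=o(\sqrt H)$. So (13) also holds for the full noise term, which we call $Y_s$. For lin, put $Y_s=X_s$.

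It remains to respect the gradient bound. In round $r\ne s$, give the first client of each learner the loss whose derivative is $\alpha_rx/(\eta\eta_g)$, clipped to $[-B_g,B_g]$. Give the other clients zero loss. These losses are $L$-smooth for large $R$, and they are convex when $\alpha_r\ge0$.

The true trajectory agrees with (14) unless the trajectory (14) has $|\alpha_rx^{r-1}|>1/2$ for some $r$. At each fixed lag, (14) expresses $x^{s+t}$ as a constant $O(\ell^2)$ plus a filter of $Z$. This filter does not depend on $s$, and its coefficients have absolute sum $O(\ell^2)$. The average of $\mathbb E(x^{s+t})^2$ over $s$ is therefore $O(\ell^6)$.

By Chebyshev's inequality and a union bound, the average probability of any clipping is $O(\ell^{10}\|\bar w\|^2)=o(1)$. So for all but $o(R)$ values of $s$, it is $o(1)$ under both bits. This probability does not depend on the sampled weights.

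**Step 4: applying privacy.** By (13), we can fix such an $s$ and a realization of $w^\pm$ with $\operatorname{Var}Y_s\le(1+o(1))H\bar v$. The two laws of the coalition's statistic are within total variation $o(1)$ of $\mathcal N(\pm(1/2+o(1)),\operatorname{Var}Y_s)$. By privacy, their Kullback–Leibler divergence is at most $\rho$.

Suppose $\operatorname{Var}Y_s\le\sigma_0^2<1/(2\rho)$ along a subsequence, with $\sigma_0>0$. Add independent Gaussian noise to raise the variance to $\sigma_0^2$. The two laws then converge to $\mathcal N(\pm1/2,\sigma_0^2)$. Lower semicontinuity of the divergence gives $1/(2\sigma_0^2)\le\rho$, a contradiction. Hence

$$
N=2\rho\bar v\ge(1-o(1))/H. \tag{15}
$$

**Step 5: choosing $a$ and $\nu$.** Any continuous probability density on $[0,1]$ may be used for $a$. To see this, approximate it from below in $L^1$ by nonnegative $C^1$ functions with compact support in $(0,1)$, and normalize. This increases $H$ by a factor arbitrarily close to $1$.

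If $\theta=0$ or $\theta=\infty$, take $a=\nu=1$. Then $H=1/\Lambda+1/K$, as required.

If $0<\theta\le1/4$, take $a(u)=\nu(u)=2u$. Then

$$
\Lambda H\to\max_{0\le y\le1}\big\{4y^2+(1-y^2)/\theta\big\}=1/\theta .
$$

If $1/4<\theta<\infty$, put

$$
\phi(q)=\int_0^q\frac{2x^2\,dx}{(1-x)^3}=\frac{q^2}{(1-q)^2}-\psi(q).
$$

The ratio $\phi(q)/\psi(q)^2$ tends to $\infty$ as $q\to0$ and to $1/4$ as $q\to1$. Choose $q$ at which it equals $\theta$. With $g$ from (5) and $\psi=\psi(q)$, take

$$
a=\frac{\psi\,(1-q)^2}{q^2\,(1-g)},\qquad \nu=\frac{g}{\theta\psi\,(1-g)}.
$$

Substituting (5) shows that $\int a=\int\nu=1$ and that $a^2\,du/(\theta\nu)=d(a^2)$. Thus $a(y)^2+\theta^{-1}\int_y^1a^2/\nu=a(1)^2$ for all $y\in[0,1]$. Consequently,

$$
\frac1{\Lambda H}\to\frac1{a(1)^2}=\frac{q^4}{(1-q)^2\psi^2}=q^2\Big(\theta+\frac1\psi\Big)\ge\Phi(\theta).
$$

In every case, (15) matches the upper bound of Appendix E. ∎

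### G. Proof of Corollary IV.5

Draw the input bits $z_1,\dots,z_R$ independently and uniformly. Let $Z_r$ be the error of the $r$-th output, and define $\bar v$ as before. We may again assume $\bar v=O(\ell^2)$. Use the weights for lin. The proof of (13) did not use Gaussianity, so (13) still holds.

Condition on the weights and on all bits except $z_s$. Then $X_s+z_s$ is a function of at most $k$ outputs. The $\chi^2$-divergence between its two conditional laws is at most $e^{2\rho}-1$, in either order. Let $e_0,e_1$ be the conditional means of $X_s$ given $z_s=0,1$. Cauchy–Schwarz gives, for each $j\in\{0,1\}$,

$$
(1+e_1-e_0)^2\le(e^{2\rho}-1)\,\mathbb E[X_s^2\mid w^\pm,\,z_{-s},\,z_s=j].
$$

Moreover,

$$
\mathbb E(e_1-e_0)=2\sum_r(\bar w_{r-s}-\bar w_{s-r})\,\mathbb E[(2z_s-1)Z_r].
$$

The variables $2z_s-1$ are orthonormal, so Bessel's inequality gives $\sum_s\big(\mathbb E[(2z_s-1)Z_r]\big)^2\le\mathbb EZ_r^2$. The average of $\mathbb E(e_1-e_0)$ over the challenge rounds is therefore $O(\|\bar w\|\sqrt{\bar v})=o(1)$.

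Averaging the conditional inequality and applying Jensen's inequality and (13), we obtain $1-o(1)\le(e^{2\rho}-1)H\bar v$. The choices of $a$ and $\nu$ in Step 5 complete the proof. ∎
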